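\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\hgt}{\operatorname{ht}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{\LARGE \bf Exponential Convergence by Lipschitz Time-Varying Feedback, and the\\ Sharp Decay--Overshoot Trade-Off for Regular Nonholonomic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Rational stability bounds the overshoot of solutions by a multiple of $\norm{x(0)}^\eta$ and their decay by a multiple of $t^{-1/p}$. We ask which pairs $(p,\eta)$ Lipschitz feedback can achieve for a smooth, bracket-generating, driftless control system. A piecewise affine function $s(p)$ is defined from the Lie brackets at the origin. Whenever $\eta s(p)<1$, we construct a static time-varying Lipschitz feedback that achieves $(p,\eta)$, locally and uniformly in the initial time. If the derived flag has constant rank near the origin, no Lipschitz feedback vanishing there does so when $\eta s(p)>1$. The results include the endpoint $p=0$, which represents exponential decay. Thus every such system admits a Lipschitz feedback with $\norm{x(t)}\leq M\norm{x(0)}^\eta e^{-kt}$ near the origin, for any $\eta$ below the reciprocal of the degree of nonholonomy. The feedback is almost periodic in time. The borderline case $\eta s(p)=1$ is settled only for $\eta=1$, where it is achievable.
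\end{abstract}

\section{Introduction}

Wheeled vehicles, rolling bodies, and other systems with nonholonomic constraints are modeled by driftless ordinary differential equations (ODEs),
\begin{equation}\label{eq:system}
\dot x=\sum_{i=1}^m u_i\,g_i(x),\qquad x\in\R^n .
\end{equation}
Even when controllable, these systems typically admit no continuous time-invariant stabilizer~\cite{brockett}. They do admit smooth time-periodic ones~\cite{coron}, but the resulting convergence is slow~\cite{mm93}. A natural way to measure it is \emph{rational stability}~\cite{bacciotti}, meaning a bound
\begin{equation}\label{eq:rational}
\norm{x(t)}_2\leq M^{1/p}\frac{\norm{x(0)}_2^\eta}{\sqrt[p]{1+kt\norm{x(0)}_2^p}} .
\end{equation}
A smaller power $p$ means faster decay, and a larger exponent $\eta\leq1$ means less overshoot.

For a given autonomous ODE, Jagt and Peet~\cite{jagt,jagt2} fix $\eta=1$ and characterize the best rate $k$ in~\eqref{eq:rational} exactly by Lyapunov functions. Feedback laws giving rational stability have been designed for particular classes, such as chained systems~\cite{jammazi}. Two design questions remain. First, what is the best performance that \emph{any} Lipschitz feedback can give a system~\eqref{eq:system}? Second, how much is lost by insisting on $\eta=1$?

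The standard answer to the first question is negative. M'Closkey and Murray~\cite{mm97} show that exponential stabilization of nonholonomic systems requires non-Lipschitz feedback. Accordingly, fast convergence has been sought through H\"older continuous homogeneous feedback~\cite{mm97,mps}, periodically updated open-loop inputs~\cite{ms99}, and oscillating inputs with fractional-power amplitudes~\cite{zuyev,zg25,ghz}. Lower bounds on the growth of time-invariant stabilizers appear in~\cite{cj}. However, the obstruction in~\cite{mm97} concerns bounds proportional to the size of the initial state. In the Euclidean norm, homogeneous feedback itself guarantees only
\begin{equation}\label{eq:exponential}
\norm{x(t)}_2\leq M\norm{x(0)}_2^\eta\,e^{-kt},
\end{equation}
where $1/\eta$ is the degree of nonholonomy.

We show that Lipschitz time-varying feedback achieves~\eqref{eq:exponential} locally for every smaller $\eta$, for every smooth bracket-generating system. To our knowledge, this was not known for any $\eta>0$, even for the unicycle. It is one endpoint of a trade-off that answers both questions. We define an explicit function $s(p)$ and prove that, if the derived flag has constant rank near the origin, the supremum of the exponents $\eta$ locally achievable with power $p$ is
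\begin{equation*}
\eta^*(p)=1/s(p).
\end{equation*}
Here $s(0)$ is the degree of nonholonomy, and $s(p)=1$ exactly when $p$ is at least the derived length $h$. Under the same rank assumption, fixing $\eta=1$ thus limits the decay to $t^{-1/h}$, and this limit is attained.

The mechanism can be seen on $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1u_2$. Removing an error $x_3=r$ in unit time takes inputs of size $\sqrt r$, whereas Lipschitz feedback initially supplies inputs of size $r$. But the feedback $u_1=x_1$ amplifies $x_1$ from $r$ to $\sqrt r$ in time $\frac12\log(1/r)$. If a maneuver at that amplitude reduces the error to $r^{1+\gamma}$, repetition gives exponential convergence. The difficulty is to do this at all scales with one memoryless feedback, including for solutions that start in the middle of a maneuver.

Several of our tools are classical. Weighted coordinates and products of commutators come from sub-Riemannian geometry~\cite{nsw,bellaiche,jean}, and turning a family of inputs into a feedback by inverting the flow goes back to~\cite{coron}. Replacing a large shear by a contraction, a small shear, and an expansion is the familiar source of exponential distortion in groups; see, e.g.,~\cite{calegari}.

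\section{Problem Formulation and Methodology}

\subsection{Notation}

We write $|\cdot|$ for the maximum norm, $\mathrm e_i$ for the standard basis vectors, and $a_+:=\max\{a,0\}$. For vector fields $X,Y$, the time-one flow of $X$ is $e^X$, the derivative of a function $f$ along $X$ is $Xf$, and $[X,Y]:=DY\,X-DX\,Y$. Constants $C$, and those implicit in $O(\cdot)$, may change from line to line. They do not depend on the varying scale parameters or on the initial data.

A \emph{bracket} is an index $i\in\{1,\ldots,m\}$ or a formal pair $b=[b',b'']$ of brackets, in which case $g_b:=[g_{b'},g_{b''}]$. We regard $b$ as a binary tree. Its \emph{length} $|b|$ is its number of leaves. Its \emph{height} is given by $\hgt(i):=0$ and $\hgt([b',b'']):=1+\max\{\hgt(b'),\hgt(b'')\}$. The \emph{derived flag} consists of the spaces
\begin{equation*}
D_j(x):=\operatorname{span}\{g_b(x)\mid \hgt(b)\leq j\},\qquad j=0,1,\ldots
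\end{equation*}
Throughout, the $g_i$ are $C^\infty$ and \emph{bracket generating} at the origin, meaning that $D_j(0)=\R^n$ for some $j$. The least such $j$ is the \emph{derived length} $h$. We exclude the fully actuated case $h=0$. The system is \emph{regular} if each $D_j$ has constant dimension near the origin.

\subsection{Problem Formulation: Quantifying Achievable Performance}

\begin{defn}
A continuous map $\kappa:\R\times\R^n\to\R^m$ is a \textbf{Lipschitz feedback} if $\kappa(t,0)=0$ and, for some $L$,
\begin{equation*}
\norm{\kappa(t,x)-\kappa(t,y)}_2\leq L\norm{x-y}_2,\qquad\forall t,x,y.
\end{equation*}
\end{defn}

\begin{defn}\label{defn:achieve}
For $p>0$ and $\eta\in(0,1]$, we say that $\kappa$ \textbf{achieves} $(p,\eta)$ if there exist $M,k,\delta>0$ with the following property. For every $t_0\in\R$, every solution of~\eqref{eq:system} with $u=\kappa(t_0+t,x)$ and $\norm{x(0)}_2\leq\delta$ satisfies~\eqref{eq:rational} for all $t\geq0$. It achieves $(0,\eta)$ if the same holds with~\eqref{eq:exponential}. The \textbf{overshoot performance} $\eta^*(p)$ is the supremum of all $\eta$ for which some Lipschitz feedback achieves $(p,\eta)$.
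\end{defn}

Replacing $\kappa(t,x)$ by $\omega\kappa(\omega t,x)$ multiplies both $k$ and $L$ by $\omega$. Any rate $k$ can therefore be prescribed, and the exponents are the quantities to be determined.

Section~\ref{sec:weights} defines $s(p)$ and coordinates adapted to it. Section~\ref{sec:main} constructs the feedback and then proves the matching obstruction. Section~\ref{sec:examples} computes $\eta^*$ for several systems.

\section{A Degree of Nonholonomy for Each Power}\label{sec:weights}

\subsection{Bracket Weights}

Inputs of size $\eps$ produce a displacement $\eps^{|b|}$ along $g_b$ in unit time. Decay with power $p$ allows time $\eps^{-p}$ at this amplitude, so commutators can be repeated, provided each intermediate displacement remains $O(\eps)$. The following weight is the exponent of the displacement that results.

\begin{defn}\label{defn:weights}
For $p\geq0$, let $w_p(i):=1$ and, for $b=[b',b'']$,
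\begin{align*}
d_p(b)&:=\min\{1,(p+1-\hgt(b))_+\},\\
w_p(b)&:=w_p(b')+w_p(b'')-d_p(b).
\end{align*}
Let $s(p)$ be the least $w$ such that the vectors $g_b(0)$ with $w_p(b)\leq w$ span $\R^n$.
\end{defn}

Since $w_0(b)=|b|$, the number $s(0)$ is the degree of nonholonomy. For an integer $j$, the weight $w_j(b)$ counts the maximal subtrees of $b$ of height at most $j$. Hence $s(j)$ is the degree of nonholonomy of the family spanning $D_j$.

\begin{lem}\label{lem:weights}
For brackets $b,c$, integers $j\geq0$, and $d\in[0,1]$:
\begin{enumerate}
\item $w_p(b)\geq1$, with equality exactly when $\hgt(b)\leq p$. Also $w_p(b)$ is nonincreasing in $p$, and $w_p([b,c])\leq w_p(b)+w_p(c)$.
\item If $\hgt(b)>j$, then $w_{j+d}(b)\leq w_j(b)-d$.
\item $w_{j+d}([b,c])\leq w_j(b)+w_j(c)-d$.
\item $s$ is continuous, nonincreasing, and piecewise affine, and $s(p)=1$ exactly when $p\geq h$.
\end{enumerate}
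\end{lem}

\begin{proof}
The weight is $|b|$ minus the sum of $d_p$ over the $|b|-1$ internal nodes, which gives 1). Moreover, $w_j(b)-w_{j+d}(b)$ is $d$ times the number of nodes of height $j+1$. Such a node exists if $\hgt(b)>j$, which gives 2). Statement 3) follows from 1) and 2) if $\hgt([b,c])>j$, and otherwise reads $1\leq2-d$. Finally, $|b|\leq2^hw_h(b)\leq2^hw_p(b)$ for $p\leq h$. Only finitely many brackets therefore affect $s$ on $[0,h]$, and 4) follows.
\end{proof}

\subsection{Weighted Coordinates}

Some $g_i(0)$ is nonzero, say $g_1(0)$. We add $g_1$ to each $g_i$ that vanishes at the origin, so that \emph{all $g_i(0)$ are nonzero}. By multilinearity, this invertible change of inputs alters neither $s$ nor the derived flag.

Fix $p\geq0$. Starting with $b_1=1$, select brackets $b_1,\ldots,b_n$ greedily by increasing weight so that the fields $Y_i:=g_{b_i}$ form a basis at the origin. Set $\omega_i:=w_p(b_i)$. Then $\omega_1=1$, $\omega_n=s(p)$, and each $g_c(0)$ is a combination of those $Y_i(0)$ with $\omega_i\leq w_p(c)$. Define local coordinates $z$ by
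\begin{equation*}
x=e^{z_1Y_1}\circ\cdots\circ e^{z_nY_n}(0).
\end{equation*}
Near the origin, $|z|$ is comparable to $\norm x_2$ and $g_1=\partial/\partial z_1$. We work in these coordinates and, all claims being local, extend the $g_i$ to $\R^n$ with compact support. Put
\begin{equation*}
\varrho(z):=\max_i|z_i|^{1/\omega_i},\quad
Q(\eps,\nu):=\{z\mid |z_i|\leq\nu\eps^{\omega_i}\ \forall i\}.
\end{equation*}
For $\eps\in(0,1]$, let $\hat g_c$ denote the field $\eps^{w_p(c)}g_c$ written in the \emph{rescaled coordinates} $\zeta_i:=z_i/\eps^{\omega_i}$. Note that $\hat g_{b_i}(0)=\mathrm e_i$.

A \emph{$p$-path of scale $\eps$} is an absolutely continuous curve with
\begin{equation*}
\dot z=\sum_{c\in\mathcal B}u_c(t)g_c(z),\qquad\int|u_c|\,dt\leq C\eps^{w_p(c)},
\end{equation*}
where $C$ and the finite set $\mathcal B$ are independent of $\eps$. Its Euclidean length is $O(\eps)$. The next lemma adapts the usual argument for privileged coordinates~\cite{bellaiche,jean} to our weights.

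\begin{lem}\label{lem:coordinates}
Each $\hat g_c$ and each of its derivatives is bounded on compact sets, uniformly in $\eps$. Along a $p$-path of scale $\eps$ in $\{|z|\leq1\}$, the function $\varrho$ varies by $O(\eps)$.
\end{lem}

\begin{proof}
We claim that $(g_{c_1}\cdots g_{c_q}z_i)(0)=0$ whenever $\sum_lw_p(c_l)<\omega_i$. This holds for $q=0$. Interchanging adjacent factors introduces a product with $q-1$ factors and no larger weight, so by induction the value does not depend on their order. The leftmost factor enters only through its value at the origin. We may thus replace each factor in turn by a combination of fields $Y_l$ of no larger weight. After reordering, each term is a multiple of
\begin{equation*}
(Y_n^{\alpha_n}\cdots Y_1^{\alpha_1}z_i)(0)=\partial^\alpha z_i(0),\qquad\omega\cdot\alpha<\omega_i,
\end{equation*}
which is zero. This proves the claim.

The Taylor series of $g_cz_i$ therefore contains only monomials $z^\alpha$ with $\omega\cdot\alpha\geq\omega_i-w_p(c)$. Taylor's formula now gives the first assertion, and in particular $|g_cz_i|\leq C\varrho^{\omega_i-w_p(c)}$. Along a $p$-path, almost everywhere on the set where $\varrho>\eps$,
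\begin{equation*}
|\dot\varrho|\leq C\sum_c|u_c|\varrho^{1-w_p(c)}\leq C\sum_c|u_c|\eps^{1-w_p(c)}.
\end{equation*}
Integration shows that $\max\{\varrho,\eps\}$ varies by $O(\eps)$.
\end{proof}

\section{An Exact Characterization of Overshoot Performance}\label{sec:main}

We now prove that $\eta^*(p)\geq1/s(p)$ for all bracket-generating systems, and that equality holds for regular ones.

\subsection{Sufficient Conditions for Achievable Performance}

We first contract a weighted box using feedback with a large Lipschitz constant. We then reduce that constant at a logarithmic cost in time, and finally combine all scales.

A \emph{word} is a composition of \emph{letters} $e^{\pm\tau\eps g_i}$, where $\tau$ is a parameter. A \emph{prefix} is an initial part of a word, in order of execution, possibly ending partway through a letter. Define $W_i:=e^{\tau\eps g_i}$ and, for $b=[b',b'']$,
\begin{equation}\label{eq:words}
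W_b:=\big(W_{b''}^{-1}W_{b'}^{-1}W_{b''}W_{b'}\big)^{\lceil\eps^{-d_p(b)}\rceil}.
\end{equation}

\begin{lem}\label{lem:words}
The word $W_b$ has $O(\eps^{-p})$ letters. There is $\tau_0>0$ such that the following holds in rescaled coordinates, for $|\zeta|\leq1$, $|\tau|\leq\tau_0$, and small $\eps$. All prefixes of $W_b^{\pm1}$ are uniformly bounded in $C^2$ as functions of $(\tau,\zeta)$, and
\begin{equation}\label{eq:leading}
W_b^{\pm1}(\tau,\zeta)=\zeta\pm\alpha_b\tau^{|b|}\hat g_b(\zeta)+O(|\tau|^{|b|+1}),
\end{equation}
where $\alpha_b=\alpha_b(\eps)\in[1,2^{|b|}]$.
\end{lem}

The proof is given in the Appendix. To turn words into feedback, define a \emph{move} to be a continuous single-input feedback $u=v(t,z)\mathrm e_i$, $t\in[0,T]$, which is Lipschitz in $z$ and satisfies
\begin{equation}\label{eq:leafwise}
|v(t,e^{\theta g_i}(z))-v(t,z)|\leq|\theta|,\qquad\forall\theta\in\R.
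\end{equation}
Thus $v$ may vary rapidly across the orbits of $g_i$, but not along them. The \emph{effect} of a move is its time-$T$ solution map. When concatenating feedbacks, we tacitly reparametrize time on each piece by a $C^1$ bijection whose derivative lies in $[0,2]$ and vanishes at both ends. This gives continuity in time, preserves effects, and at most doubles Lipschitz constants.

\begin{lem}\label{lem:stage}
Let $\ell:=\max_i|b_i|$. For all small $\eps,\nu>0$, there is a sequence of $O(\eps^{-p})$ moves whose combined effect maps $Q(\eps,\nu)$ into $Q(\eps,C\nu^{1+1/\ell})$. Each move has duration $O(\log(1/\nu))$, has Lipschitz constant $O(\nu^{-2}\eps^{1-s(p)})$, and vanishes on $Q(\eps,\nu^2)$ and outside $\operatorname{int}Q(\eps,1)$.
\end{lem}

\begin{proof}
Write $v=\eps\hat v$, so that $\dot\zeta=\hat v\hat g_i$. We construct functions $\hat v$ that vanish unless $\nu^2<|\zeta|<1$, are $O(\nu^{-2})$-Lipschitz in $\zeta$, and are $O(1)$-Lipschitz along $\hat g_i$. After slowing time by a constant factor, these are moves with the stated bounds. Fix a Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $|\zeta|\leq\frac12$ and to $0$ for $|\zeta|\geq1$. We use $\zeta_1$ to store the parameter of a word.

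\emph{Loading.} Let $F(\zeta_2,\ldots,\zeta_n)\in[0,\frac14]$ be $O(\nu^{-2})$-Lipschitz and vanish for $|\zeta|\leq\nu^2$. Apply the first input with
\begin{equation*}
\hat v=-\chi(\zeta)\operatorname{sign}(\zeta_1-F)\,(|\zeta_1-F|-\nu^2)_+
\end{equation*}
for time $2\log(1/\nu)$. Since $\hat g_1=\partial/\partial\zeta_1$, this function has the required properties. From any state with $|\zeta|\leq\frac12$, it yields $|\zeta_1-F|\leq2\nu^2$ and leaves the other coordinates fixed.

\emph{Executing a word.} Let $\tau(\zeta):=c_0\chi(\zeta)(\zeta_1-\nu^2)_+$. Run the word $W_{b_i}^{\pm1}$ at one letter per unit time. Let $\Theta_t(\zeta)$ be its prefix at time $t$, evaluated at $(\tau(\zeta),\zeta)$. Prefixes equal the identity at $\tau=0$. By Lem.~\ref{lem:words}, we can thus fix $c_0>0$ so that $\Theta_t-\mathrm{id}$ is $\frac12$-Lipschitz on $\R^n$. Then $\Theta_t$ has a $2$-Lipschitz inverse and fixes each point where $\tau=0$. During each letter, apply the corresponding input with $\hat v=\pm\tau\circ\Theta_t^{-1}$. This function is $O(1)$-Lipschitz, vanishes where $\tau$ does, and generates the flow $\Theta_t$.

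\emph{Reducing one coordinate.} Let $i\geq2$, $l:=|b_i|$, and $\sigma=\pm1$. Suppose $|\zeta_1|\leq\frac12$ and $|\zeta_2|,\ldots,|\zeta_n|\leq2\nu$. Load
\begin{equation*}
F:=\min\Big\{\frac14,\frac{(\theta-\nu^{2/l})_+}{c_0}\Big\},\quad
\theta:=\Big(\frac{(-\sigma\zeta_i)_+}{\alpha_{b_i}}\Big)^{1/l},
\end{equation*}
which meets the conditions above. Afterward $|\zeta|=O(\nu^{1/l})$ and $\tau(\zeta)=\theta+O(\nu^{2/l})$. Now execute $W_{b_i}^\sigma$. Since $\hat g_{b_i}(\zeta)=\mathrm e_i+O(\nu^{1/l})$, equation~\eqref{eq:leading} shows that this changes $\zeta$ by
\begin{equation*}
\sigma(-\sigma\zeta_i)_+\mathrm e_i+O(\nu^{1+1/l}).
\end{equation*}
Starting from $|\zeta|\leq\nu$, do this for both signs and for $i=2,\ldots,n$. The assumed bounds persist for small $\nu$, and all of $\zeta_2,\ldots,\zeta_n$ become $O(\nu^{1+1/\ell})$. Finally, load $F=0$.
\end{proof}

The next lemma is what makes Lipschitz feedback sufficient. It reduces the Lipschitz constant of a move while keeping the feedback zero on a ball of comparable radius. The latter property is needed for the sharp value of $\eta$.

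\begin{lem}\label{lem:compression}
There is a constant $C$ with the following property. Let $v\mathrm e_i$ be a move of duration $T$ that is $\Lambda$-Lipschitz, $\Lambda\geq2$, and vanishes unless $r_1<|z|<r_2$, where $0<r_1<r_2\leq1/C$. Then there is a $C$-Lipschitz feedback $\tilde v\mathrm e_i$ of duration $T+2\log\Lambda$ that has the same effect and vanishes unless $r_1/C<|z|<Cr_2$. Under this \emph{compressed move}:
\begin{enumerate}
\item each solution stays on an arc of an orbit of $g_i$ of flow time at most $Cr_2$;
\item if $v(\cdot,z(0))\equiv0$, then $|z(t)|\leq C|z(0)|$ throughout.
\end{enumerate}
\end{lem}

\begin{proof}
Since $g_i(0)\neq0$, there are coordinates $y=(y_1,y')$ centered at the origin with $g_i=\partial/\partial y_1$. After changing $r_1,r_2$ by fixed factors, $v$ vanishes unless $r_1<|y|<r_2$. It is $1$-Lipschitz in $y_1$ and $C\Lambda$-Lipschitz in $y'$. Let $\beta(y'):=(r_1/2-|y'|)_+$, let $\pi(y)$ be the point of $[-\beta(y'),\beta(y')]$ nearest to $y_1$, and define
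\begin{equation*}
E(y):=\big(\pi(y)+\Lambda^{-1}(y_1-\pi(y)),\,y'\big).
\end{equation*}
This is the time-$\log\Lambda$ map of $\dot y_1=-(y_1-\pi(y))$. The right-hand side vanishes for $|y|\leq r_1/4$. Multiply it by a cutoff at scale $r_2$ that equals $1$ on $B:=\{|y|\leq r_2\}$ and vanishes outside $2B$. The result is $C$-Lipschitz, and its time-$\log\Lambda$ map $\tilde E$ agrees with $E$ on $B$.

The compressed move has three phases. First apply this contraction. Then apply
\begin{equation*}
v^\flat(t,y):=\Lambda^{-1}v(t,E^{-1}(y))
\end{equation*}
for time $T$. Finally, run the contraction in reverse.

The first component of $E^{-1}$ is $C\Lambda$-Lipschitz, and its other components are $y'$. Hence $v^\flat$ is $C$-Lipschitz. It vanishes for $|y|\leq r_1/4$ and outside $E(B)=\tilde E(B)$. On each line $y'=\text{const}$, the map $E$ has slope $\Lambda^{-1}$ wherever $v$ can be nonzero. So if $\psi$ is the effect of $v$, the effect of $v^\flat$ is $E\psi E^{-1}=\tilde E\psi\tilde E^{-1}$. The three phases therefore have effect $\psi$.

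Only $y_1$ changes, and only within $2B$, which gives 1). A point as in 2) is at rest in the second phase. The first phase does not increase $|y_1|$ and the third retraces it, which gives 2).
\end{proof}

Maneuvers at nearby scales overlap in space, so we separate them in time.

\begin{lem}\label{lem:schedule}
Let $0<L_0\leq L_1\leq\cdots$ and let $K\geq1$ be an integer. There are nondecreasing powers of two $T_j\leq2^{K+3}L_{j+K}$, and open intervals $J_j\subset(0,T_j)$ of length at least $L_j$, such that $J_j+T_j\Z$ and $J_{j'}+T_{j'}\Z$ are disjoint whenever $0<|j-j'|\leq K$.
\end{lem}

\begin{proof}
Let $m_j$ be the least integer congruent to $j$ modulo $K+1$ with $2^{m_j}\geq L_j$. Set $J_j:=(2^{m_j},2^{m_j+1})$, and let $T_j$ be the least power of two not below $2^{K+2}L_{j+K}$. If $j<j'\leq j+K$, then $J_j$ and $J_{j'}$ are disjoint subsets of $(0,T_j)$, and $T_{j'}\Z\subseteq T_j\Z$.
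\end{proof}

\begin{thm}\label{thm:sufficient}
Let~\eqref{eq:system} be smooth and bracket generating at the origin, and let $p\geq0$ and $\eta\in(0,1]$. Suppose that
\begin{enumerate}
\item[(A)] $\eta s(p)<1$, or
\item[(B)] $\eta=1$ and $p\geq h$.
\end{enumerate}
Then some Lipschitz feedback achieves $(p,\eta)$. It can be chosen to be a uniform limit of time-periodic feedbacks.
\end{thm}

\begin{proof}
\emph{Step 1: Rounds.} We define scales by $\eps_{j+1}:=\nu_j\eps_j$, with $\eps_0$ sufficiently small, and set $P_j:=Q(\eps_j,\nu_j)$.

In case (A), fix $\gamma>0$ and let $\nu_j:=\eps_j^\gamma$. Constants may now depend on $\gamma$. Choose an integer $q$ so that $\lambda:=(1+\gamma)^{1/q}$ satisfies $(\lambda-1)(s(p)+\gamma)<\gamma/\ell$. For small $\eps$, Lem.~\ref{lem:stage} maps $Q(\eps,\eps^\gamma)$ into $Q(\eps^\lambda,\eps^{\lambda\gamma})$.

In case (B), all $\omega_i$ equal $1$. Put $\gamma:=0$ and $\nu_j:=\nu=2^{-q}$, with $q$ fixed and so large that Lem.~\ref{lem:stage} maps $Q(\eps,\nu)$ into $Q(\eps/2,\nu)$.

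In either case, $q$ successive applications of Lem.~\ref{lem:stage} map $P_j$ into $P_{j+1}$. Call this sequence of moves \emph{round $j$}. It has at most $N_j:=\lceil C\eps_{j+1}^{-p}\rceil$ moves. Since $\omega_i\geq1$,
\begin{equation*}
Q(\eps_{j+1},1)\subseteq P_j,\qquad P_{j+2}\subseteq Q(\eps_{j+1},\nu_{j+1}^2).
\end{equation*}
Hence the moves of round $j$ vanish outside
\begin{equation*}
U_j:=\operatorname{int}Q(\eps_j,1)\setminus P_{j+2}.
\end{equation*}
We have $P_j\setminus P_{j+1}\subseteq U_j$ and $U_{j+1}\subseteq P_j$, and $U_j\cap U_{j'}=\emptyset$ if $|j-j'|>2$.

\emph{Step 2: The feedback.} Compress all moves using Lem.~\ref{lem:compression}. In both cases, those of round $j$ then last at most $L_j:=C\log(1/\nu_j)$. With $a_j:=\nu_j\eps_j^{s(p)}$ and a fixed $C_1\geq1$, they vanish outside
\begin{equation*}
A_j:=\{a_{j+2}/C_1<|z|<C_1\eps_j\}\supseteq U_j .
\end{equation*}
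Choose $K$ so that $C_1^2\eps_{j+K+1}\leq a_{j+2}$ for all $j$. For $j>i+K$, the set $A_j$ is then disjoint from $A_i$ and contained in $P_i$.

Apply Lem.~\ref{lem:schedule} to the lengths $L_j$ and this $K$. Call the resulting intervals the \emph{slots} of round $j$. Their periods satisfy $T_j\leq C\log(1/\nu_j)$. Apply the lemma again to the lengths $(N_j+1)T_j$, with $2$ in place of $K$. Call these intervals the \emph{windows} of round $j$. Their periods satisfy
\begin{equation}\label{eq:periods}
T_j'\leq C\eps_{j+3}^{-p}\log(1/\nu_j).
\end{equation}
Each window contains at least $N_j$ whole slots. Let $\kappa_j$ run the compressed moves of round $j$ once in every window, in order and one per slot, and let it vanish otherwise. We may take $\kappa_j$ to be $T_j'$-periodic. Define $\kappa:=\sum_j\kappa_j$.

At any time, the nonzero terms are $C$-Lipschitz and vanish outside pairwise disjoint annuli. Also $|\kappa_j|\leq C\eps_j$. Thus $\kappa$ is a Lipschitz feedback, and it is the uniform limit of its partial sums, which are periodic. Let $\bar\kappa$ be the feedback that runs the \emph{uncompressed} moves in the same slots. It is locally Lipschitz away from the origin.

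\emph{Step 3: Comparison of the two feedbacks.} Let $z(t)$, $t\geq t_0$, be a nonzero solution under $\kappa$. During a slot of round $j$, only $\kappa_j$ can be nonzero on $A_j$, and $A_j$ is invariant in both time directions. Say that the slot \emph{acts} if $z$ lies in $A_j$ during it. Acting slots are disjoint and locally finite, and $z$ is at rest outside them. Let $t_1$ be the end of the acting slot containing $t_0$, or $t_1:=t_0$ if there is none.

For $t\geq t_1$, let $\bar z$ equal $z$ outside the acting slots and follow the uncompressed move within each of them. Compression preserves effects, so $\bar z$ is continuous. Since $U_j\subseteq A_j$ for every $j$, it is a nonzero solution under $\bar\kappa$.

In an acting slot of round $j$, we have $|z|\leq C\eps_j$. If $\bar z\notin U_j$, we also have $|z|\leq C|\bar z|$ by Lem.~\ref{lem:compression}. As $U_j$ meets $P_i$ only if $j\geq i-1$, it follows that
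\begin{equation}\label{eq:compare}
\bar z(t)\in P_i\quad\Longrightarrow\quad|z(t)|\leq C\eps_{i-1}.
\end{equation}

\emph{Step 4: The uncompressed dynamics.} During a window of round $j$, the set $U_j$ is invariant in both time directions under $\bar\kappa$, and only round $j$ moves its points. Call a time \emph{free} if there is no $j$ for which it lies in a window of round $j$ with $\bar z\in U_j$. Between free times, $\bar z$ undergoes complete rounds, one at a time.

A complete round $j$ maps every $P_i$ into itself. Indeed, if $j>i$, then $U_j\subseteq P_i$. If $j\in\{i-1,i\}$, the round maps $P_j\supseteq P_i$ into $P_{j+1}\subseteq P_i$. If $j\leq i-2$, it fixes $P_i$. Part of a round maps $P_i$ into $P_{i-2}$, because $U_j\subseteq P_{i-2}$ for $j\geq i-1$. Any time interval involves at most two partial rounds. Together with~\eqref{eq:compare}, this gives, for $i\geq5$,
\begin{equation}\label{eq:stay}
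\bar z(t')\in P_i\quad\Longrightarrow\quad|z(t)|\leq C\eps_{i-5},\quad\forall t\geq t'.
\end{equation}

Suppose next that $\bar z\in P_j$ at a free time $t$. We claim that $\bar z\in P_{j+1}$ at a free time no later than $t+2T_j'$. Let $(t_-,t_+)$ be the next whole window of round $j$. We may assume that $\bar z\in P_j\setminus P_{j+1}\subseteq U_j$ at all free times in $[t,t_-]$. Only rounds $j'$ with $|j'-j|\leq2$ can then start to act, and none of their windows contains $t_-$ or $t_+$. So $t_-$ is free, round $j$ acts in full, and $t_+$ is the required time.

\emph{Step 5: Overshoot.} Let $z_0:=z(t_0)$ be small, and put $\eta_1:=(1+\gamma)^{-2}(s(p)+\gamma)^{-1}$. If a slot of round $j$ acts at $t_0$, then $|z_0|>a_{j+2}/C_1$, so $\eps_j\leq C|z_0|^{\eta_1}$. By Lem.~\ref{lem:compression}, each $z(t)$ with $t\leq t_1$ is joined to $z_0$ by a $p$-path of scale $\eps_j$. Since $\varrho(z_0)\leq|z_0|^{1/s(p)}$, Lem.~\ref{lem:coordinates} yields
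\begin{equation*}
|z(t)|\leq\varrho(z(t))\leq C_2|z_0|^{\eta_1},\qquad t\in[t_0,t_1].
\end{equation*}
This also holds if $t_1=t_0$. Let $i$ be the largest index with $\eps_{i+1}\geq C_2|z_0|^{\eta_1}$. For small $z_0$ we have $i\geq5$, and $\bar z(t_1)\in P_i$. By~\eqref{eq:stay} and the maximality of $i$,
\begin{equation}\label{eq:overshoot}
|z(t)|\leq C|z_0|^{\eta_\gamma},\qquad
\eta_\gamma:=\frac1{(1+\gamma)^9(s(p)+\gamma)},
\end{equation}
for all $t\geq t_0$.

\emph{Step 6: Decay.} Fix any $i\geq5$. If the slot acting at $t_0$ has index greater than $i+K$, then $z\in P_i$ on $[t_0,t_1]$. Otherwise $t_1-t_0\leq T_{i+K}$. Similarly, if the round acting on $\bar z$ at $t_1$ has index greater than $i$, then $\bar z(t_1)\in P_i$. Otherwise there is a free time no later than $t_1+T_i'$, at which $\bar z\in P_0$. By Step~4, $\bar z$ then reaches $P_i$ within a further time $2\sum_{j<i}T_j'$.

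The bounds~\eqref{eq:periods} grow at least geometrically. In all cases, \eqref{eq:stay} therefore gives
\begin{equation}\label{eq:decay}
|z(t)|\leq C\eps_{i-5}\quad\text{if }\ t-t_0\geq C\eps_{i+3}^{-p}\log(1/\nu_i).
\end{equation}
Take the largest $i$ allowed by~\eqref{eq:decay}, and use~\eqref{eq:overshoot} on the bounded range of times for which there is none. We obtain
\begin{equation*}
|z(t_0+t)|\leq
\begin{cases}
Ct^{-1/p}&\text{in (B)},\\
Ct^{-1/(p(1+\gamma)^{10})}&\text{in (A), }p>0,\\
Ce^{-t/C}&\text{in (A), }p=0.
\end{cases}
\end{equation*}

\emph{Step 7: Choice of parameters.} In case (A) with $p=0$, choose $\gamma$ with $\eta_\gamma>\eta$. A weighted geometric mean of~\eqref{eq:overshoot} and the decay bound gives~\eqref{eq:exponential}.

In case (A) with $p>0$, continuity of $s$ gives $p'\in(0,p)$ with $\eta s(p')<1$. Carry out the construction for $p'$, with $\gamma$ so small that $\eta_\gamma\geq\eta$ and $p'(1+\gamma)^{10}\leq p$. In this case, and in case (B), we have
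\begin{equation}\label{eq:minform}
\norm{x(t_0+t)}_2\leq C\min\{r^\eta,t^{-1/p}\},\quad r:=\norm{x(t_0)}_2 .
\end{equation}
For $r\leq1$, it follows that $\norm{x(t_0+t)}_2^p(1+tr^p)\leq2C^pr^{\eta p}$, which is~\eqref{eq:rational}.
\end{proof}

\subsection{Necessary Conditions for Achievable Performance}

For the converse, we show that no input does better than the words~\eqref{eq:words} while keeping the state in a small ball.

\begin{lem}\label{lem:confined}
Suppose $D_j$ has constant dimension near the origin for every integer $0\leq j<p$. If a trajectory of~\eqref{eq:system} satisfies $|z|\leq C_0\eps$ and $\int|u|\,dt\leq C_0\eps^{1-p}$ on a compact time interval, and $\eps$ is small, then its endpoints are joined by a $p$-path of scale $\eps$. The constants of that path depend only on $C_0$, $p$, and the system.
\end{lem}

\begin{proof}
We use induction on $\lceil p\rceil$, noting that the statement does not depend on the choice of local coordinates. For $p=0$ the trajectory itself is such a path. Let $p=j+d$, with $j$ an integer and $d\in(0,1]$. Cut the trajectory into $\lceil\eps^{-d}\rceil$ pieces with $\int|u|\,dt\leq C_0\eps^{1-j}$, and replace each by a $j$-path. This gives a curve with the same endpoints, with $|z|\leq C\eps$, and with
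\begin{equation}\label{eq:mass}
\dot z=\sum_cu_cg_c(z),\qquad\int|u_c|\,dt\leq C\eps^{w_j(c)-d}.
\end{equation}

Choose a local frame $X_1,\ldots,X_r$ of $D_j$ among the $g_c$ with $\hgt(c)\leq j$, and a linear complement $\Sigma$ of $D_j(0)$. By the inverse function theorem we can write
\begin{equation*}
z=e^X(y),\qquad X=\textstyle\sum_i\xi_iX_i,\qquad y\in\Sigma,
\end{equation*}
with $(\xi,y)$ smooth in $z$. Along the curve, $|\xi|+|y|\leq C\eps$ and $\int|\dot\xi|\,dt\leq C\eps^{1-d}$. Differentiation gives
\begin{equation*}
\dot y=\sum_cu_c\,(e^X)^*g_c(y)-\sum_i\dot\xi_i\int_0^1(e^{\theta X})^*X_i(y)\,d\theta .
\end{equation*}
Expand each pullback as
\begin{equation*}
(e^{\theta X})^*Y=\sum_{l<N}\frac{\theta^l}{l!}\operatorname{ad}_X^lY+O(\eps^N),\qquad N:=s(0).
\end{equation*}
Each application of $\operatorname{ad}_X$ contributes a factor $O(\eps)$ and raises $w_j$ by at most one. The remainders have integral $O(\eps^{N+1-d})$ and can be expanded in brackets of length at most $N$. Hence $y$ also has a representation of the form~\eqref{eq:mass}.

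Split it as $\dot y=V+H$, where $V$ collects the brackets of height at most $j$. By Lem.~\ref{lem:weights}, the coefficient of each $g_c$ in $H$ has integral at most $C\eps^{w_p(c)}$. In particular, $\int|H|\,dt\leq C\eps$. Now $V\in D_j(y)$ and $V+H\in\Sigma$, and these two spaces are uniformly transverse. Therefore $|V|\leq C|H|$. Expanding $V$ in the frame $X_i$ gives coefficients with integral $O(\eps)$, so $y$ is a $p$-path. Adding the two arcs $\theta\mapsto e^{\theta X}(y)$ at its ends completes the proof.
\end{proof}

\begin{thm}\label{thm:necessary}
Let~\eqref{eq:system} be smooth and bracket generating at the origin. Let $p\geq0$, and suppose $D_j$ has constant dimension near the origin for every integer $0\leq j<p$. If a Lipschitz feedback achieves $(p,\eta)$, then $\eta s(p)\leq1$.
\end{thm}

\begin{proof}
Take $t_0=0$ and a small initial state of norm $r$. We show that $\varrho(z(0))\leq Cr^\eta$. For $z(0)$ on the $n$-th coordinate axis, this gives $r^{1/s(p)}\leq Cr^\eta$, and the result follows as $r\to0$.

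If $p=0$, then~\eqref{eq:exponential} and $\norm u_2\leq L\norm x_2$ give $\int_0^\infty|u|\,dt\leq Cr^\eta$. The solution is thus a $0$-path of scale $r^\eta$ tending to the origin, and Lem.~\ref{lem:coordinates} applies.

Let $p>0$. The time-$t$ solution map is continuous and injective on $\{\norm x_2\leq\delta\}$. By invariance of domain, its norm is largest on the boundary of this ball. There,~\eqref{eq:rational} bounds it by $M^{1/p}\delta^{\eta-1}(kt)^{-1/p}$. Hence~\eqref{eq:minform} holds on the whole ball.

Set $\eps_i:=2^{-i}r^\eta$ and $\theta_i:=\eps_i^{-p}$ for $i\geq0$, with $\theta_{-1}:=0$. On $[\theta_{i-1},\theta_i]$, \eqref{eq:minform} gives $|z|\leq C\eps_i$, and thus $\int|u|\,dt\leq C\eps_i^{1-p}$. By Lems.~\ref{lem:confined} and~\ref{lem:coordinates},
\begin{equation*}
\varrho(z(\theta_{i-1}))\leq\varrho(z(\theta_i))+C\eps_i .
\end{equation*}
Summing over $i$ and using $z(t)\to0$ gives $\varrho(z(0))\leq Cr^\eta$.
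\end{proof}

Combining Thms.~\ref{thm:sufficient} and~\ref{thm:necessary} gives the characterization.

\begin{cor}\label{cor:exact}
Let~\eqref{eq:system} be smooth and bracket generating at the origin. Then $\eta^*(0)=1/s(0)$. If the system is also regular, then $\eta^*(p)=1/s(p)$ for every $p\geq0$, and some Lipschitz feedback achieves $(p,1)$ if and only if $p\geq h$.
\end{cor}

The Lyapunov conditions of~\cite{jagt}, namely $M^{-1}\norm x_2^p\leq V\leq\norm x_2^p$ and $\dot V\leq-kV^2$, imply~\eqref{eq:rational} with $\eta=1$, also when $V$ depends on time. For a regular system and $0<p<h$, no Lipschitz feedback can therefore satisfy them with $k>0$ near the origin, although some Lipschitz feedback gives exponential convergence.

\section{Examples}\label{sec:examples}

\subsection{Chained Systems}

For $n\geq3$, consider
\begin{equation*}
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_i=x_{i-1}u_1\quad(3\leq i\leq n).
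\end{equation*}
This system is regular with $h=n-2$. Up to antisymmetry, the only nonzero brackets other than $g_1$ are $\operatorname{ad}_{g_1}^lg_2=\pm\mathrm e_{l+2}$ for $l\leq n-2$. They have weight $1+(l-p)_+$, so
\begin{equation*}
\eta^*(p)=\frac1{n-1-p},\qquad0\leq p\leq n-2 .
\end{equation*}
The case $n=3$ is locally equivalent to the unicycle. Its fastest decay with $\eta=1$ is $1/t$, and exponential decay is possible for every $\eta<\frac12$.

\subsection{Systems with Balanced Brackets}

Let $N=2^h$, and let $X$ be an upper triangular matrix of size $N+1$ with unit diagonal. Consider $\dot X=X\sum_{i=1}^Nu_iE_{i,i+1}$, where the $E_{i,j}$ are matrix units and the state is $X-I$. The system is left invariant and hence regular.

The corner entry requires a bracket of length $N$, for which $w_j\geq N/2^j$. Conversely, bracketing consecutive indices in dyadic blocks gives each $E_{i,i+l}$ with $w_j\leq\lceil l/2^j\rceil$ for all $j$ at once. Since weights are affine between integers,
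\begin{equation*}
s(j+d)=2^{h-j}(1-d/2),\qquad0\leq j<h,\quad d\in[0,1].
\end{equation*}
Tab.~\ref{tab:compare} shows that systems with the same degree of nonholonomy can have very different trade-offs.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
$p$&$0$&$1$&$2$&$3$&$7$\\\hline
Chained, $n=9$&$1/8$&$1/7$&$1/6$&$1/5$&$1$\\
Triangular, $N=8$&$1/8$&$1/4$&$1/2$&$1$&$1$
\end{tabular}
\caption{Exact values of $\eta^*(p)$ for two systems with $s(0)=8$.}
\label{tab:compare}
\end{table}

\subsection{A Singular System}

The rank assumption in Thm.~\ref{thm:necessary} cannot be dropped. For $\dot x_1=u_1$, $\dot x_2=x_1^3u_2+x_2u_3$, we have $h=3$, so $s(2)>1$. Nevertheless, $u=(-x_1,0,-x_2^2)$, cut off away from the origin, achieves $(2,1)$.

\section{Conclusion}

For regular bracket-generating driftless systems, the optimal local overshoot exponent under Lipschitz time-varying feedback was shown to be $1/s(p)$ for every power $p$. The construction does not need regularity, and it gives exponential convergence for every smooth bracket-generating driftless system. Three questions remain open here: whether the supremum is attained for $p<h$, what it equals for singular systems when $p>0$, and whether the same exponents can be obtained with time-periodic Lipschitz feedback.

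\section*{Appendix: Proof of Lemma~\ref{lem:words}}

\emph{Number of letters.} The nodes on a path from the root of $b$ to a leaf have distinct heights. The sum of $d_p$ along the path is thus at most $\sum_{l\geq1}\min\{1,(p+1-l)_+\}=p$. By~\eqref{eq:words}, each leaf contributes $O(\eps^{-p})$ letters.

\emph{Prefixes.} In this part, $O(\cdot)$ bounds hold for every derivative in $(\tau,z)\in[-1,1]\times\R^n$, uniformly in $\eps$ and in the choice of prefix. For $r\geq0$, let $\mathcal L_r$ be the space of families of vector fields
\begin{equation*}
Z=\sum_c\eps^{w_r(c)}a_c(\tau)g_c .
\end{equation*}
Here the sum is over a finite set that is fixed for the family. The $a_c$ are polynomials that vanish at $\tau=0$ and have uniformly bounded degrees and coefficients. Every such $Z$ is $O(\eps)$. By Lem.~\ref{lem:weights}, the $\mathcal L_r$ are Lie algebras, they increase with $r$, and
\begin{equation}\label{eq:gain}
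[\mathcal L_j,\mathcal L_j]\subseteq\eps^d\mathcal L_{j+d}
\end{equation}
for integers $j\geq0$ and $d\in[0,1]$.

Let $\mathcal G_r$ consist of the families of diffeomorphisms $G$ such that, for every $K$, we have $G=e^Z+O(\eps^K)$ for some $Z\in\mathcal L_r$. We use the asymptotic Campbell--Hausdorff formula; see, e.g.,~\cite{nsw}. It states that a product of a fixed number of flows of $O(\eps)$ vector fields equals $e^Z+O(\eps^K)$, where $Z$ is the Campbell--Hausdorff series truncated at order $K$. Thus $\mathcal G_r$ is closed under products and inverses.

We show by induction that the prefixes of $W_b^{\pm1}$ form a family in $\mathcal G_{\min\{p,\hgt(b)\}}$. This is clear at height zero. Let $b=[b',b'']$ have height $j+1$. If $j\geq p$, the exponent in~\eqref{eq:words} is one, and each prefix is a product of at most four members of $\mathcal G_p$.

If $j<p$, then $d:=d_p(b)=\min\{1,p-j\}$. Let $G$ be the commutator inside the parentheses in~\eqref{eq:words}. Its Campbell--Hausdorff series has no linear term. By~\eqref{eq:gain}, for every $K\geq2$,
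\begin{equation*}
G=e^Z+O(\eps^K),\qquad Z\in\eps^d\mathcal L_{j+d}.
\end{equation*}
Both $G$ and $e^Z$ equal $\mathrm{id}+O(\eps^{1+d})$. By the chain rule and the discrete Gr\"onwall inequality, their iterates of order $|l|\leq2\eps^{-d}$ have uniformly bounded derivatives of every order. Telescoping then gives
\begin{equation*}
G^l=e^{lZ}+O(\eps^{K-1}),\qquad lZ\in\mathcal L_{j+d}.
\end{equation*}
Each prefix of $W_b^{\pm1}$ is such a power followed by at most four members of $\mathcal G_j$. This completes the induction.

Now write a prefix as $e^Z+O(\eps^K)$, with $Z\in\mathcal L_p$ and a fixed $K\geq s(p)$. In rescaled coordinates, the error and its derivatives remain bounded, and $Z=\sum_ca_c(\tau)\hat g_c$. By Lem.~\ref{lem:coordinates} and $a_c(0)=0$, there is $\tau_0>0$ such that, for $|\tau|\leq\tau_0$, the flow of $Z$ keeps $\{|\zeta|\leq1\}$ within $\{|\zeta|\leq2\}$ up to time one. All prefixes are therefore uniformly bounded in every $C^q$ norm on the stated domain.

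\emph{Leading term.} Suppose $G_1=\mathrm{id}+\tau^aX+O(\tau^{a+1})$ and $G_2=\mathrm{id}+\tau^{a'}Y+O(\tau^{a'+1})$ are smooth families of diffeomorphisms with $a,a'\geq1$. Taylor expansion gives
\begin{equation*}
G_2^{-1}G_1^{-1}G_2G_1=\mathrm{id}+\tau^{a+a'}[X,Y]+O(\tau^{a+a'+1}).
\end{equation*}
For fixed $\eps$, the expansion of $W_b^{\pm1}-\mathrm{id}$ in $\tau$ therefore starts with $\pm n_b(\tau\eps)^{|b|}g_b$, where $n_b$ is the product of $\lceil\eps^{-d_p}\rceil$ over the internal nodes of $b$. By Defn.~\ref{defn:weights}, $n_b\eps^{|b|}=\alpha_b\eps^{w_p(b)}$ with $\alpha_b\in[1,2^{|b|}]$. The uniform $C^{|b|+1}$ bound just proved makes the Taylor remainder uniform in $\eps$ in rescaled coordinates. This gives~\eqref{eq:leading}. \hfill$\blacksquare$

\end{document}
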